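# The Minimax Gap-Dependent Regret under Low Bellman Eluder Dimension Is of Order $K^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an action gap helps in episodic reinforcement learning with low Q-type Bellman eluder dimension. The best known regret for this class is $\tilde O(\sqrt{dK})$, with or without a gap, where $d$ is the dimension and $K$ is the number of episodes. For a fixed horizon, polynomial-size classes, and the standard realizability and completeness assumptions, we show that the minimax regret under a gap $\Delta$ is $\tilde\Theta(d^{3/4}K^{1/4}\Delta^{-1/2})$. More generally, under a margin condition with exponent $\alpha\in[0,\infty]$, it is $\tilde\Theta\big(\sqrt{dK}\,(d/(K\Delta^2))^{\alpha/(6+4\alpha)}\big)$. One algorithm attains all these rates without knowing $\alpha$ or $\Delta$, and a variant attains the same exponents of $K$ and $\Delta$ under realizability alone. The algorithm uses the bound on the dimension as a statistical test, which lets it discard hypotheses that fit the data well. We also prove that algorithms which only trade predicted value against empirical fit incur $\Omega(\sqrt{dK})$ regret under a constant gap, however they are tuned.

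## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on a class of candidate value functions, and a basic question is which structure makes such a class learnable. The Bellman eluder (BE) dimension (Jin et al., 2021) is a standard answer. It extends the Bellman rank (Jiang et al., 2017) and covers tabular and linear Markov decision processes (MDPs), linear $Q^\star/V^\star$ models, and $Q^\star$ state aggregation. Under Bellman completeness, the GOLF algorithm has regret $\tilde O(H\sqrt{dK\log|\mathcal F|})$, where $H$ is the horizon and $\mathcal F$ is the class.

Learning can be much faster when the best action is separated from the others by a gap $\Delta$. Polylogarithmic regret is known for tabular MDPs (Simchowitz and Jamieson, 2019) and linear MDPs (He et al., 2021; Zhang et al., 2026). It is also known for classes that have small pointwise eluder dimension and contain the Bellman backup of every bounded function (Velegkas et al., 2022). In contrast, a constant gap does not prevent $\sqrt K$ regret for general finite classes (Foster and Rakhlin, 2020).

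The positive results control errors at individual state-action pairs. The BE dimension with respect to policy distributions controls only *average* errors, so those analyses do not apply to it. This leaves the following question:

> *What is the optimal regret under low Bellman eluder dimension when the problem has a gap, and which algorithms attain it?*

The answer is the geometric mean of the worst-case rate $\sqrt{dK}$ and the fast rate $d/\Delta$.

**Our contributions.**

(i) **Regret below $\sqrt K$.** Theorem 3.1 bounds the regret in terms of the distribution of action gaps along optimal trajectories. Under a gap, the bound grows as $K^{1/4}$, even without completeness. To our knowledge, it is the first bound below $\sqrt K$ for this class.

(ii) **A structural lower bound for global optimism.** Theorem 3.3 shows that the selection rules of GOLF and MEX (Liu et al., 2023) gain nothing from a gap in the worst case.

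(iii) **A matching general lower bound.** Theorem 3.4 and Corollary 3.5 identify the minimax regret in $d$, $K$ and $\Delta$ for every margin exponent.

| Algorithm | Completeness | Regret under gap $\Delta$ |
|---|---|---|
| GOLF (Jin et al., 2021) | yes | $\tilde O(\sqrt{dK})$ |
| Any undominated algorithm (Theorem 3.3) | yes | $\Omega(\sqrt{dK})$ |
| Algorithm 1 (Theorem 3.1) | yes | $\tilde O(d^{3/4}K^{1/4}\Delta^{-1/2})$ |
| Algorithm 1 (Theorem 3.1) | no | $\tilde O(d^{3/4}K^{1/4}(d+1/\Delta)^{1/2}+d^2)$ |
| Any algorithm (Theorem 3.4) | yes | $\Omega(d^{3/4}K^{1/4}\Delta^{-1/2})$ |

*Table 1: Regret for $K\ge d/\Delta^2$, omitting factors of $H$ and logarithms of $K$ and of the class sizes.*

(iv) **Technical novelty.** From $N$ episodes, an average Bellman error can be estimated only to accuracy $N^{-1/2}$. Along a near-optimal policy, however, we can estimate *differences* between the errors of two hypotheses much more finely. We use these differences to sort the hypotheses into narrow bins, without knowing which bin has error zero. The dimension bound limits how often the bin of $Q^\star$ can produce a wrong prediction. Any bin that exceeds this limit can be deleted whole.

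## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$.

**Episodic Markov decision processes.** An episode has $H$ steps, and $s_1$ is drawn from a fixed distribution. Each state has a finite ordered action set of arbitrary size. Rewards may be random, with $r_h\ge0$ and $\sum_h r_h\le1$.

**Policies and value functions.** Let $J(\pi)=\mathbb E^\pi[\sum_h r_h]$, and let $Q^\pi$ and $Q^\star$ be the usual action-value functions. A learner that plays $\pi^1,\dots,\pi^K$ has $\operatorname{Regret}(K)=\sum_k(\max_\pi J(\pi)-J(\pi^k))$.

**Function approximation.** The learner is given a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions. We always assume *realizability*, $Q^\star\in\mathcal F$. Let $V^f_h(s)=\max_a f_h(s,a)$ and $V^f_{H+1}=0$. The greedy policy $\pi_f$ breaks ties toward the smallest action, and $\pi^\star=\pi_{Q^\star}$. Define

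$$\Delta^f_h(s,a)=V^f_h(s)-f_h(s,a),\qquad G_f(\pi)=\mathbb E^\pi\Big[\sum_h\Delta^f_h(s_h,a_h)\Big],$$

$$Z^f_h=f_h(s_h,a_h)-r_h-V^f_{h+1}(s_{h+1}),\qquad \mathcal E_h(f,\pi)=\mathbb E^\pi[Z_h^f].$$

In subscripts and superscripts, $\star$ stands for $f=Q^\star$. Note that $|Z_h^f|\le2$ and $\mathcal E_h(Q^\star,\pi)=0$.

Let $\mathcal T_hf(s,a)=\mathbb E[r_h+V^f_{h+1}(s_{h+1})\mid s_h=s,a_h=a]$. *Completeness* holds if a known finite class $\mathcal U$ of $[0,1]$-valued functions contains every $\mathcal T_hf$. When we do not assume it, we set $|\mathcal U|=1$ in all formulas.

**Definition 2.1** (Jin et al., 2021). The BE dimension at scale $\epsilon$ is the largest $n$ for which there exist $h$, $\epsilon'\ge\epsilon$ and $u_1,g_1,\dots,u_n,g_n\in\mathcal F$ such that

$$\sum_{i<j}\mathcal E_h(u_j,\pi_{g_i})^2\le\epsilon'^2<\mathcal E_h(u_j,\pi_{g_j})^2\qquad\text{for all }j\in[n].$$

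This is the Q-type dimension with respect to the distributions of greedy policies. The learner knows an upper bound $d\ge1$ on the dimension at scale $1/K$.

**Suboptimality gap.** For $\gamma\in(0,1]$, let

$$\mu(\gamma)=\mathbb P^{\pi^\star}\big(\exists h,\ \exists a\ne\pi^\star_h(s_h):\ \Delta^\star_h(s_h,a)<\gamma\big).$$

**Definition 2.2.** The *$(\alpha,\Delta)$-margin condition* holds if $\mu(\gamma)\le(\gamma/\Delta)^\alpha$ for all $\gamma\in(0,1]$. For $\alpha=\infty$ it means $\mu(\Delta)=0$, which is a gap $\Delta$ along optimal trajectories.

The usual minimum-gap assumption also allows tied optimal actions. We cover it as follows.

**Definition 2.3.** For $\Delta\in(0,1]$, the class $\mathcal F$ is *$\Delta$-separated* if $\Delta_h^f(s,a)\notin(0,\Delta)$ for all $f,h,s,a$.

Suppose every positive gap of $Q^\star$ is known to be at least $\Delta$. The learner can then make $\mathcal F$ $\Delta$-separated by discarding hypotheses. This preserves realizability, completeness and the dimension bound.

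## 3 Theoretical Guarantees

### 3.1 Algorithm Design

Let $C$ be a large universal constant, and set

$$L=\log\frac{2HK|\mathcal F||\mathcal U|}{\delta},\qquad \theta_\eta=\frac{\eta}{100H},\qquad n_\eta=\Big\lceil \frac{CdH^2L}{\eta}\Big\rceil .$$

For deterministic policies $\pi,\pi'$, let $I_{\pi,\pi'}$ indicate that $\pi_h(s_h)\ne\pi'_h(s_h)$ at some step of the trajectory. The algorithm keeps a baseline policy $\pi_0$, an accuracy $\epsilon$, and a set of *active* hypotheses.

**Algorithm 1.** Start with $\epsilon=1$, $N=n_1$, and the greedy policy $\pi_0$ of any hypothesis. Repeat the following *attempt*.

1. Make all of $\mathcal F$ active and erase all recorded failures. Call Screen$(\pi_0,\epsilon,N)$, and denote its estimates by $\hat G^0,\hat{\mathcal E}^0_h,\hat p^0$.
2. Delete every $u$ with $\max_h|\hat{\mathcal E}^0_h(u)|>15\sqrt{L/N}$. Set $\operatorname{bin}_h(u)=\lfloor\sqrt d\,\hat{\mathcal E}^0_h(u)/\theta_\epsilon\rfloor$.
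3. Let $f$ maximize $\hat G^0$ over the active set. If Audit$(\pi_f)$ fails, repeat Step 3.
4. Let $g$ be the active hypothesis that maximizes the mean of $I_{\pi_f,\pi_g}$ over the latest batch played with $\pi_f$. If Audit$(\pi_g)$ fails, return to Step 3.
5. Set $\pi_0\leftarrow\pi_f$, $\epsilon\leftarrow\epsilon/2$ and $N\leftarrow n_\epsilon$.

*Budget rule.* In Steps 3 and 4, each episode played at scale $\eta$ is charged $\eta$. If the next call to Screen or Compare would take the attempt's total charge above $N\epsilon$, abort the attempt, double $N$, and return to Step 1.

The algorithm stops after $K$ episodes. If the active set ever becomes empty, it plays arbitrarily. The four subroutines are as follows.

**Screen$(\pi,\eta,n)$.** Play $\pi$ for $n$ episodes. For all $u\in\mathcal F$ and $h$, compute the sample means $\hat G(u)$, $\hat{\mathcal E}_h(u)$, $\hat p(u)$ and $\hat\ell_h(u)$ of

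$$\sum_i\Delta_i^u(s_i,a_i),\qquad Z^u_h,\qquad I_{\pi,\pi_u},\qquad \Big(u_h(s_h,a_h)-\sum_{i\ge h}r_i\Big)^2,$$

respectively. Delete $u$ if $\hat G(u)>3\eta$, or if $\hat\ell_h(u)>\min_{v\in\mathcal F}\hat\ell_h(v)+3\eta$ for some $h$.

**Compare$(\pi_f,\eta)$.** Play each of $\pi_f$ and $\pi_0$ for $m=\lceil CL(\hat p^0(f)+\eta)/\theta_\eta^2\rceil$ fresh episodes. Return $\hat y_h(u)$, the mean of $Z_h^uI_{\pi_f,\pi_0}$ in the first batch minus its mean in the second.

**Audit$(\pi)$.** For $\eta=1,\frac12,\dots,\epsilon$, call Compare$(\pi,\eta)$. As soon as $|\hat y_h(u)|>10\theta_\eta$ for some active $u$ and some $h$, the audit *fails*. In that case, pick one such pair, do the following, and stop.

- Record the failure $(u,\pi)$ under the *label* $(h,\eta,\operatorname{bin}_h(u))$, and call Fit.
- If this label now has $d+1$ failures, delete every $w$ with $\operatorname{bin}_h(w)=\operatorname{bin}_h(u)$.

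If no scale produces a failure, the audit *passes*.

**Fit, with completeness.** Call Compare$(\pi,\eta)$ again, and add its $2m$ step-$h$ transitions to a dataset kept for this label. On that dataset, let $\Lambda(\phi,w)=\sum(\phi(s_h,a_h)-r_h-V^w_{h+1}(s_{h+1}))^2$. Delete $w$ if $\Lambda(w_h,w)>\min_{\phi\in\mathcal U}\Lambda(\phi,w)+320L$.

**Fit, without completeness.** Call Screen$(\pi,\eta,n_\eta)$, choose any active $v$, and then call Compare$(\pi,\eta)$ again. For every $w$, store

$$z(w)=\big[\hat{\mathcal E}_h(w)-\hat{\mathcal E}^0_h(w)\big]-\big[\hat{\mathcal E}_h(v)-\hat{\mathcal E}_h^0(v)\big]+\hat y_h(v).$$

Let $\Lambda(w)$ be the sum of $z(w)^2$ over this label's failures. Delete $w$ if $\Lambda(w)$ exceeds the minimum over the active set by more than $3\theta_\eta^2$.

### 3.2 Gap-Dependent Regret Upper Bound

**Theorem 3.1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\gamma\in(0,1]$, Algorithm 1 satisfies*

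$$\operatorname{Regret}(K)\lesssim\log^3(2K)\Big[H^2(dL)^{3/4}K^{1/4}\sqrt\kappa+H^{3/2}\sqrt{dLK}\,\mu(\gamma)^{1/3}+H^3dL\kappa\Big],$$

*where $\kappa=1/\gamma$ with completeness and $\kappa=1/\gamma+d$ without it. If $\mathcal F$ is $\Delta$-separated, the bound also holds with $\gamma=\Delta$ and with $\mu(\gamma)$ replaced by zero.*

The proof is in Appendix E. Under a gap $\Delta$, the choice $\gamma=\Delta$ removes the middle term. With unique optimal actions, this requires no knowledge of $\Delta$. With ties, the learner uses a lower bound on the minimum gap to prune $\mathcal F$.

### 3.3 A Structural Lower Bound for Global Optimism

One might hope to obtain Theorem 3.1 from a sharper analysis of existing algorithms. One-step problems rule this out. Such problems are always complete, with $\mathcal U=\mathcal F$.

**Definition 3.2.** Let $H=1$, and let $\Lambda_k(f)$ be the total squared error of $f$ on the rewards seen before episode $k$. We say that $g$ *dominates* $f$ if $\Lambda_k(g)<\Lambda_k(f)$ and $V_1^g(s)>V_1^f(s)$ for every $s$. An algorithm is *undominated* if it always plays the greedy policy of a hypothesis that no member of $\mathcal F$ dominates.

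The GOLF rule maximizes the average of $V_1^f$ over a sublevel set of $\Lambda_k$. The MEX rule maximizes this average minus a nonnegative multiple of $\Lambda_k(f)$. Both are undominated for any tuning, including data-dependent tuning.

**Theorem 3.3.** *Let $d\ge2$, $\Delta\in(0,1/2]$ and $K\ge d/\Delta^2$. There is a realizable one-step problem with $|\mathcal F|=K+1$, $\mu(\Delta)=0$, and BE dimension at most $d$ at every scale, on which every undominated algorithm has $\mathbb E[\operatorname{Regret}(K)]\gtrsim\sqrt{dK}$.*

The proof is in Appendix F.

### 3.4 A General Gap-Dependent Regret Lower Bound

**Theorem 3.4.** *Let $d\ge7$, $x=\sqrt{d/K}$ and $x\le\gamma\le1/8$. There is a class with $|\mathcal F|\le5K$ such that, for every algorithm, some realizable one-step problem satisfies*

$$\mathbb E[\operatorname{Regret}(K)]\gtrsim d^{3/4}K^{1/4}\gamma^{-1/2}.$$

*This problem has BE dimension at most $d$ at every scale, $\mu(\gamma)=0$, and $\mu(1)\le(x/\gamma)^{3/2}$.*

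The proof is in Appendix G.

**Corollary 3.5.** *Fix $H$. Let $d\ge7$, $\Delta\in(0,1/8]$, $K\ge d/\Delta^2$ and $\alpha\in[0,\infty]$. Consider realizable and complete problems with BE dimension at most $d$, the $(\alpha,\Delta)$-margin condition, and $|\mathcal F|,|\mathcal U|\le K^2$. Their minimax expected regret is*

$$\tilde\Theta\Big(\sqrt{dK}\,\big(d/(K\Delta^2)\big)^{\frac{\alpha}{6+4\alpha}}\Big),$$

*which equals $\tilde\Theta(d^{3/4}K^{1/4}\Delta^{-1/2})$ for $\alpha=\infty$. The same holds without completeness if $\Delta\le1/d$, or if $\alpha<\infty$ and $K$ is large enough.*

*Proof.* Take $\gamma=\Delta(x/\Delta)^{3/(3+2\alpha)}\in[x,\Delta]$. The stated rate equals

$$\sqrt{dK}\,(x/\gamma)^{1/2}=d^{3/4}K^{1/4}\gamma^{-1/2},$$

which is at least $d/\gamma$. For finite $\alpha$ we have $(\gamma/\Delta)^\alpha=(x/\gamma)^{3/2}$. Theorem 3.1 with $\delta=1/K$ therefore gives the upper bound. The problem of Theorem 3.4 satisfies the margin condition, and padding it with trivial steps gives the lower bound. In the last two cases $\gamma\le1/d$, so $\kappa\le2/\gamma$. ∎

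## 4 Proof Sketch of Theorem 3.1

Consider a gap $\Delta$ under completeness, and ignore $H$ and logarithms.

**Comparing policies.** Two $\eta$-optimal policies disagree on a trajectory with probability $O(\eta/\Delta)$. Only such trajectories contribute to a difference of expectations. Comparing the two policies to accuracy $\eta$ therefore takes $1/(\eta\Delta)$ episodes and costs regret $1/\Delta$. An audit either certifies a better baseline or finds a hypothesis $u$ for which $\mathcal E_h(u,\pi)-\mathcal E_h(u,\pi_0)$ is large.

**Counting failures.** The BE dimension does not bound the number of such failures. An *offset* $\mathcal E_h(u,\pi_0)$ that is too small to detect can still make the errors of $u$ look alike under all policies. The dimension does bound the failures among hypotheses whose offset is $O(\epsilon/\sqrt d)$.

**Comparing hypotheses.** Since $\pi_0$ is $\epsilon$-optimal, regression on its returns leaves only hypotheses with $\mathbb E^{\pi_0}(Z_h^u-Z_h^\star)^2=O(\epsilon)$. All offsets are then known to accuracy $\epsilon/\sqrt d$, up to one common unknown shift. They fall into about $\sqrt{d/N}/\epsilon$ bins. The bin of $Q^\star$ has at most $d$ failures per label, so any bin that exceeds this count can be deleted.

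**Balancing.** An attempt that runs to completion costs about

$$N\epsilon+\frac{\sqrt{d/N}}{\epsilon}\cdot\frac d\Delta .$$

The budget rule balances these terms. Their geometric mean is at most $d^{3/4}K^{1/4}\Delta^{-1/2}$.

## 5 Conclusion

Under low BE dimension, a gap reduces the minimax regret from order $\sqrt K$ to order $K^{1/4}$, and margin conditions interpolate between the two. We have not determined the optimal dependence on $H$ or $\log|\mathcal F|$. Without completeness and for $\Delta>1/d$, the leading terms of our bounds differ by a factor of up to $\sqrt d$. Like GOLF, our algorithm is not computationally efficient in general.

---

Appendix A discusses earlier work. Appendices B–D prepare the upper bound, which is proved in Appendix E. Appendices F and G prove the lower bounds.

## A Related Work

**General function approximation.** Elimination by average Bellman errors originates with OLIVE (Jiang et al., 2017), and was extended by Jin et al. (2021) and Du et al. (2021). Our audits test at successively finer scales to control regret, as does the algorithm of Dong et al. (2020) for low Bellman rank with finitely many actions. The first version of Fit is the confidence set of GOLF, applied to each label separately. Without completeness, Liu et al. (2025) obtain $K^{2/3}$ regret for on-policy bilinear classes. These guarantees do not improve under a gap.

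**Gap-dependent RL.** The closest upper bounds are those of Velegkas et al. (2022), described in Section 1, and Foster et al. (2021), who use disagreement coefficients in contextual bandits and block MDPs. Dann et al. (2021) and Zhang et al. (2026) stop a trajectory at its first suboptimal action, in tabular and linear MDPs respectively. Lemma B.2 applies this device to the first disagreement between policies. Margin conditions come from classification (see Audibert and Tsybakov, 2007), and Hu et al. (2021) use them in offline RL.

**Lower bounds.** Foster and Rakhlin (2020) hide a good action in a rare context. Jin et al. (2021) use a common offset to separate the BE dimension from the Bellman rank. Our instances combine these ideas, with offsets below the detection threshold. The change of measure follows Auer et al. (2002).

## B Auxiliary Lemmas

**Lemma B.1.** *We have $G_\star(\pi)=J(\pi^\star)-J(\pi)$. Moreover, with $e_h(u,\pi)=\mathcal E_h(u,\pi)-\mathcal E_h(u,\pi_0)$,*

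$$\sum_he_h(u,\pi)=G_\star(\pi)-G_\star(\pi_0)-G_u(\pi)+G_u(\pi_0).\tag{1}$$

*Proof.* Substitute $u_h=V_h^u-\Delta_h^u$ and telescope to get

$$\sum_h\mathcal E_h(u,\pi)=\mathbb E V_1^u(s_1)-J(\pi)-G_u(\pi).$$

Taking $u=Q^\star$ proves the first claim. Subtracting the same identity for $\pi_0$ proves (1). ∎

For deterministic policies, let $p(\pi,\pi')=\mathbb E^\pi[I_{\pi,\pi'}]$.

**Lemma B.2.** *(a) The function $p$ is symmetric. For every bounded function $X$ of the trajectory,*

$$\mathbb E^\pi X-\mathbb E^{\pi'}X=\mathbb E^\pi[XI_{\pi,\pi'}]-\mathbb E^{\pi'}[XI_{\pi,\pi'}].$$

*(b) For every $\gamma\in(0,1]$, $p(\pi,\pi')\le(G_\star(\pi)+G_\star(\pi'))/\gamma+\mu(\gamma)$.*

*(c) If $\mathcal F$ is $\Delta$-separated, then for all $f,g\in\mathcal F$,*

$$p(\pi_f,\pi_g)\le\frac{G_f(\pi_g)+G_g(\pi_f)}\Delta,\qquad p(\pi_f,\pi)\le p(\pi,\pi^\star)+\frac{G_f(\pi)+G_\star(\pi_f)}\Delta .$$

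*Proof.* Given several policies, let $\sigma$ be the first step at which they do not all agree, with $\sigma=H+1$ if there is none. The trajectory stopped at $s_\sigma$ has the same law under each of them. Applied to $\pi,\pi'$, this proves (a).

For (b), apply it to $\pi,\pi',\pi^\star$, so that $p(\pi,\pi')\le\mathbb P(\sigma\le H)$. On $\{\sigma\le H\}$, one of $\pi,\pi'$ takes an action other than $\pi_\sigma^\star(s_\sigma)$. The probability that such an action has gap at least $\gamma$ is at most $(G_\star(\pi)+G_\star(\pi'))/\gamma$, by Markov's inequality under the policy that takes it. The probability that its gap is smaller is at most $\mu(\gamma)$, computed under $\pi^\star$.

For (c), suppose $\pi_f$ and $\pi_g$ take different actions $a$ and $b$ at $(s,h)$. If $\Delta_h^f(s,b)=\Delta_h^g(s,a)=0$, the tie-breaking rule gives both $a\le b$ and $b\le a$, a contradiction. Hence $\Delta_h^f(s,b)+\Delta_h^g(s,a)\ge\Delta$. Evaluating this at $s_\sigma$ and taking expectations proves the first bound.

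For the second bound, use the policies $\pi_f,\pi,\pi^\star$. At $s_\sigma$, either $\pi$ and $\pi^\star$ differ, which has probability at most $p(\pi,\pi^\star)$, or they agree and differ from $\pi_f$. In the latter case, apply the preceding inequality with $g=Q^\star$. ∎

We also use three standard facts. First, $e^t\le1+t+t^2$ for $|t|\le1$. Thus, if $|X|\le b$ and $|\lambda|\le1/(2b)$,

$$\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2\,\mathbb EX^2.\tag{2}$$

Second, by (2) and Chernoff's method, the mean $\bar X$ of $n$ independent copies satisfies

$$|\bar X-\mathbb EX|\le7\sqrt{L\,\mathbb EX^2/n}+20bL/n\tag{3}$$

with probability at least $1-2e^{-10L}$. Third, by Ville's inequality, a nonnegative supermartingale that starts at one ever exceeds $e^{10L}$ with probability at most $e^{-10L}$.

## C Probability Events

We treat labels from different attempts as distinct, and number them in order of first occurrence. There are at most $K$ of them. The label of each call to Fit is determined before that call draws its data.

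**Event $\Omega_1$.** Inequality (3) holds for every sample mean that the algorithm computes from a completed batch.

The policy and size of a batch are fixed before it starts. There are at most $K$ batches, each with at most $5H|\mathcal F|$ means. Hence $\mathbb P(\Omega_1^c)\le10HK|\mathcal F|e^{-10L}$.

On $\Omega_1$, suppose that $|X|\le H$, $\mathbb EX^2\le4H\,\mathbb EX$, and the batch size is at least $CHL/\eta$. For $C$ large, (3) gives

$$|\bar X-\mathbb EX|\le(\mathbb EX+\eta)/200.\tag{4}$$

**Event $\Omega_2$ (with completeness).** Fix a label with step $h$, a hypothesis $w$, and $\phi\in\mathcal U\cup\{w_h\}$. Let $D(\phi,w)$ be the sum of $\mathbb E^{\pi}[(\phi-\mathcal T_hw)^2(s_h,a_h)]$ over the episodes in the label's dataset, where $\pi$ is the policy of the episode. The event is that, for all these choices and at all times,

$$\big|\Lambda(\phi,w)-\Lambda(\mathcal T_hw,w)-D(\phi,w)\big|\le D(\phi,w)/2+320L.\tag{5}$$

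Each episode contributes $X=(\phi-\mathcal T_hw)(\phi+\mathcal T_hw-2r_h-2V^w_{h+1})$ to the loss difference. Its conditional mean is the episode's contribution to $D$. Also, $|X|\le4$ and $\mathbb EX^2\le16\,\mathbb EX$. Inequality (2) with $\lambda=\pm1/32$ and Ville's inequality give $\mathbb P(\Omega_2^c)\le4K|\mathcal F||\mathcal U|e^{-10L}$.

**Event $\Omega_3$ (without completeness).** Fix a label with step $h$ and scale $\eta$, and write $\theta=\theta_\eta$. For its $i$th failure $(u_i,\pi_i)$, let $v_i$ be the hypothesis chosen in Fit. Decompose the stored value as

$$z_i(w)=x_i(w)+\zeta_i,\qquad \zeta_i=\hat y_h(v_i)-e_h(v_i,\pi_i).$$

Then $x_i(w)$ is determined before Fit calls Compare. Let $p_i=p(\pi_i,\pi_0)$, and let $\hat p_i$ be the estimate of it used by Compare. Set $\bar x_i(w)=x_i(w)$ if

$$p_i\le2(\hat p_i+\eta)\quad\text{and}\quad|x_i(w)|\le8(\hat p_i+\eta),$$

and set $\bar x_i(w)=0$ otherwise. The event is that, for all labels, $w$ and $j$,

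$$2\Big|\sum_{i\le j}\bar x_i(w)\zeta_i\Big|\le\frac12\sum_{i\le j}\bar x_i(w)^2+\theta^2.\tag{6}$$

Pair the episodes of the two batches. By Lemma B.2(a), $\zeta_i$ is the centered mean of $m$ independent copies of a variable $W$ with $|W|\le4$ and $\mathbb EW^2\le16p_i$. Take $\lambda=\pm20L\bar x_i(w)/\theta^2$. If $C\ge2560$, then $|\lambda|\le m/8$. Conditionally on the past, (2) gives

$$\log\mathbb Ee^{\lambda\zeta_i}\le16p_i\lambda^2/m\le5L\bar x_i(w)^2/\theta^2 .$$

Ville's inequality yields $\mathbb P(\Omega_3^c)\le2K|\mathcal F|e^{-10L}$.

The three failure probabilities sum to at most $\delta$. In Appendices D and E, we work on $\Omega_1$ and on whichever of $\Omega_2,\Omega_3$ applies.

## D Properties of the Active Set

**Lemma D.1.** *Suppose $G_\star(\pi)\le2\eta$ and $n\ge n_\eta$. Then Screen$(\pi,\eta,n)$ does not delete $Q^\star$, and every $u$ that survives it satisfies*

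$$G_u(\pi)\le4\eta,\qquad|\hat G(u)-G_u(\pi)|\le\frac\eta{16},\qquad\big|\hat{\mathcal E}_h(u)-\hat{\mathcal E}_h(Q^\star)-\mathcal E_h(u,\pi)\big|\le\frac{\theta_\eta}{10\sqrt d}\quad\text{for all }h.$$

*Proof.* By (4), $|\hat G(u)-G_u(\pi)|\le(G_u(\pi)+\eta)/200$ for every $u$. So $Q^\star$ passes the first test, and survivors satisfy the first two bounds.

Let $Y=\sum_{i\ge h}r_i$ and $D_u=\mathbb E^\pi(u_h-Q_h^\pi)^2$. The variable $X=(u_h-Y)^2-(Q^\pi_h-Y)^2$ has $|X|\le1$, $\mathbb EX=D_u$ and $\mathbb EX^2\le4D_u$. By (4),

$$|\hat\ell_h(u)-\hat\ell_h(Q^\pi)-D_u|\le(D_u+\eta)/200 .$$

Since $0\le Q_h^\star-Q_h^\pi\le1$, we have

$$D_\star\le\mathbb E^\pi[Q^\star_h-Q_h^\pi]=\mathbb E^\pi\Big[\sum_{i>h}\Delta_i^\star\Big]\le2\eta.$$

Thus $\hat\ell_h(Q^\star)-\hat\ell_h(Q^\pi)\le2.02\eta$, while $\hat\ell_h(v)-\hat\ell_h(Q^\pi)\ge-\eta/200$ for all $v$. So $Q^\star$ passes the second test. A survivor has $\hat\ell_h(u)-\hat\ell_h(Q^\pi)\le5.02\eta$. This gives $D_u\le6\eta$, and hence $\mathbb E^\pi(u_h-Q^\star_h)^2\le16\eta$.

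With step-$(H+1)$ functions equal to zero,

$$Z_h^u-Z_h^\star=(u_h-Q_h^\star)(s_h,a_h)-\big(u_{h+1}-Q^\star_{h+1}+\Delta^u_{h+1}-\Delta^\star_{h+1}\big)(s_{h+1},a_{h+1}).$$

Gaps lie in $[0,1]$, so their second moments are at most their means. For a survivor, the variable above therefore has second moment at most $4(16+16+4+2)\eta$. Its mean is $\mathcal E_h(u,\pi)$. We include its sample mean among those covered by $\Omega_1$, which stays within the count of $5H|\mathcal F|$. Then (3) gives the last bound for $C$ large. ∎

For the rest of this appendix, fix an attempt with $G_\star(\pi_0)\le\epsilon$. Lemma D.1 applies to Step 1. By (3), $|\hat{\mathcal E}_h^0(Q^\star)|\le15\sqrt{L/N}$, so $Q^\star$ also survives Step 2. By (4), for all $f\in\mathcal F$ and $\eta\ge\epsilon$,

$$\tfrac12\big(p(\pi_f,\pi_0)+\eta\big)\le\hat p^0(f)+\eta\le2\big(p(\pi_f,\pi_0)+\eta\big).\tag{7}$$

**Lemma D.2.** *Every call Compare$(\pi,\eta)$ satisfies $|\hat y_h(u)-e_h(u,\pi)|\le\theta_\eta$ for all $u$ and $h$. Whenever Audit$(\pi)$ reaches scale $\eta$, we have $G_\star(\pi)\le2\eta$.*

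*Proof.* The estimate is unbiased by Lemma B.2(a). In each batch, its summands have second moment at most $4p(\pi,\pi_0)$. The first claim follows from (3), (7) and the choice of $m$.

Consequently, if scale $\eta$ produces no failure, then

$$\sum_h|e_h(u,\pi)|\le11H\theta_\eta\le\eta/8\qquad\text{for all active }u.\tag{8}$$

The second claim is trivial for $\eta=1$. Otherwise, scale $2\eta$ produced no failure, and $\pi=\pi_f$ for an active $f$. Apply (1) with $u=f$. Since $G_f(\pi_f)=0$ and $G_f(\pi_0)\ge0$, we obtain $G_\star(\pi)\le\epsilon+\eta/4\le2\eta$. ∎

**Lemma D.3.** *Suppose $Q^\star$ is active when Fit is called for a label with step $h$, scale $\eta$ and failures $(u_i,\pi_i)_{i\le j}$. Then Fit does not delete $Q^\star$, and every $w$ that is active afterwards satisfies*

$$\sum_{i\le j}e_h(w,\pi_i)^2\le25\,\theta_\eta^2 .$$

*Proof.* Write $\theta=\theta_\eta$ and $p_i=p(\pi_i,\pi_0)$. We have $j\le d+1$, because the label's bin is emptied at its $(d+1)$st failure.

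*With completeness.* Since $\mathcal T_hQ^\star=Q_h^\star$, inequality (5) shows that $Q^\star$ survives. Since $\mathcal T_hw\in\mathcal U$, it also shows that a survivor has $D(w_h,w)\le1280L$.

Let $R=(w_h-\mathcal T_hw)(s_h,a_h)$, so that $\mathcal E_h(w,\pi)=\mathbb E^\pi R$. By Lemma B.2(a) and Cauchy–Schwarz,

$$e_h(w,\pi_i)^2\le2p_i\big(\mathbb E^{\pi_i}R^2+\mathbb E^{\pi_0}R^2\big).$$

By (7), the batch size for the $i$th failure is at least $CLp_i/(2\theta^2)$. Summing over $i$ bounds the total by $4\theta^2D(w_h,w)/(CL)\le25\theta^2$.

*Without completeness.* By Lemma D.2, Lemma D.1 applies to each call to Screen. In particular, these calls do not delete $Q^\star$. Let $w$ be active after the latest one. Four applications of the last bound in Lemma D.1 give

$$|x_i(w)-e_h(w,\pi_i)|\le0.4\,\theta/\sqrt d\qquad\text{for }i\le j.$$

Regard these quantities as vectors indexed by $i$. Since $j\le2d$, we get $\|x(w)-e_h(w,\cdot)\|\le0.6\,\theta$. In particular, $\|x(Q^\star)\|\le0.6\,\theta$.

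Lemma B.2(a) gives $|e_h(w,\pi_i)|\le4p_i$. Together with (7), this shows that $\bar x_i(w)=x_i(w)$. Hence (6) yields

$$\tfrac12\|x(w)\|^2-\theta^2\le\Lambda(w)-\|\zeta\|^2\le\tfrac32\|x(w)\|^2+\theta^2 .$$

The middle expression is at most $2\theta^2$ for $Q^\star$, and at least $-\theta^2$ for every active hypothesis. So $Q^\star$ survives. A survivor has $\|x(w)\|^2\le12\theta^2$, and therefore $\|e_h(w,\cdot)\|\le(\sqrt{12}+0.6)\theta\le5\theta$. ∎

The next lemma is the only place where the dimension bound is used.

**Lemma D.4.** *The hypothesis $Q^\star$ stays active throughout the attempt.*

*Proof.* By Lemma D.3, it could only be deleted together with its bin. Suppose a label $(h,\eta,\operatorname{bin}_h(Q^\star))$ collects failures $(u_j,\pi_j)$ for $j\le d+1$ while $Q^\star$ is active. Write $\theta=\theta_\eta$.

Each $u_j$ shares the bin of $Q^\star$. Since $\eta\ge\epsilon$, Lemma D.1 gives

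$$|\mathcal E_h(u_j,\pi_0)|\le1.1\,\theta/\sqrt d .$$

The hypothesis $u_j$ survived the label's earlier calls to Fit. By Lemma D.3 and the triangle inequality,

$$\Big(\sum_{i<j}\mathcal E_h(u_j,\pi_i)^2\Big)^{1/2}\le5\theta+1.1\,\theta\le7\theta .$$

On the other hand, Lemma D.2 gives $|e_h(u_j,\pi_j)|>9\theta$, so $|\mathcal E_h(u_j,\pi_j)|>7\theta$.

Step 1 was completed, so $K\ge n_\epsilon$ and hence $7\theta\ge1/K$. Each $\pi_j$ is the greedy policy of a member of $\mathcal F$. We have found a sequence of length $d+1$ in Definition 2.1 with $\epsilon'=7\theta$, a contradiction. ∎

**Lemma D.5.** *If the attempt reaches Step 5, then $G_\star(\pi_f)\le\epsilon/2$. If $\mathcal F$ is also $\Delta$-separated, then $p(\pi_f,\pi^\star)\le60\epsilon/\Delta$.*

*Proof.* Passing audits delete nothing, so $f$, $g$ and $Q^\star$ are active during both final audits. The choice of $f$ and Lemma D.1 give $G_f(\pi_0)\ge G_\star(\pi_0)-\epsilon/8$. By (1) and (8) at scale $\epsilon$, we get $G_\star(\pi_f)\le\epsilon/4$.

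For active $u$ and $\pi\in\{\pi_f,\pi_g\}$, the same two equations give

$$G_u(\pi)\le G_\star(\pi)+G_u(\pi_0)+\epsilon/8\le7\epsilon.$$

If $\mathcal F$ is $\Delta$-separated, Lemma B.2(c) then gives $p(\pi_f,\pi_g)\le14\epsilon/\Delta$. The batch used in Step 4 has size at least $CHL/\epsilon$. By (4) and the choice of $g$,

$$p(\pi_f,\pi^\star)\le4\big(p(\pi_f,\pi_g)+\epsilon\big)\le60\epsilon/\Delta .\qquad∎$$

## E Proof of Theorem 3.1

By induction using Lemma D.5, every attempt starts with $G_\star(\pi_0)\le\epsilon$. In the separated case, it also starts with $p(\pi_0,\pi^\star)\le120\epsilon/\Delta$. Both statements are trivial for $\epsilon=1$.

Fix $\gamma$ and write $\mu=\mu(\gamma)$. In the separated case, we may instead take $(\gamma,\mu)=(\Delta,0)$. By Lemmas B.2, D.1 and D.2, any policy $\pi$ audited at scale $\eta$ satisfies

$$p(\pi,\pi_0)\le126\,\eta/\gamma+\mu.\tag{9}$$

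**Regret of an attempt.** Step 1 has regret at most $N\epsilon$. By Lemma D.2, each later episode has regret at most twice its charge. So the attempt has regret at most $3N\epsilon$, whether it succeeds, aborts, or is cut off at episode $K$.

**Size of an aborted attempt.** An aborted attempt has completed Step 1, so $1/\epsilon\le N\le K$. It therefore uses at most $\iota=\log_2(2K)$ scales.

By (7) and (9), each call to Compare is charged $O(H^2L(1/\gamma+\mu/\epsilon))$. A call to Screen inside Fit is charged $O(dH^2L)$, and occurs only without completeness. These bounds also apply to the call that triggers the abort.

One pass through Steps 3 and 4 makes at most $2\iota+1$ calls to Compare and at most one call to Screen. Its charge is therefore

$$O\big(\iota H^2L(\kappa+\mu/\epsilon)\big).$$

Every pass except the last records a failure. After Step 2, each step $h$ has $O(1+H\sqrt{dL/N}/\epsilon)$ nonempty bins. Each label has at most $d+1$ failures. So the number of passes is

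$$O\big(dH\iota\,(1+H\sqrt{dL/N}/\epsilon)\big).$$

Put $X=N\epsilon$, $A=\iota^2H^3dL$ and $B=H\sqrt{dLK}$. The attempt aborted, so $X$ is at most the product of the last two bounds. Using $1/\epsilon=N/X$ and $N\le K$, we obtain

$$X\lesssim A\Big(1+\frac BX\Big)\Big(\kappa+\frac{\mu K}X\Big).$$

After expanding, one of the four terms on the right is at least a constant multiple of $X$. Hence

$$X\lesssim X_0:=A\kappa+\sqrt{AB\kappa}+\sqrt{A\mu K}+(AB\mu K)^{1/3}.$$

**Summation.** For each value of $\epsilon$, the first attempt has $N\epsilon\lesssim dH^2L\le X_0$. Every later attempt doubles an aborted one, so it also has $N\epsilon\lesssim X_0$. These values grow geometrically, so all attempts with this $\epsilon$ have total regret $O(X_0)$. At most $\iota+1$ values of $\epsilon$ occur. Finally, since $\mu\le1$,

$$X_0\lesssim\iota^2\Big[H^3dL\kappa+H^2(dL)^{3/4}K^{1/4}\sqrt\kappa+H^{3/2}\sqrt{dLK}\,\mu^{1/3}\Big].$$

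The events of Appendix C do not depend on $\gamma$, which completes the proof. ∎

## F Proof of Theorem 3.3

**Construction.** Let

$$b=\frac1{4\sqrt K},\qquad \epsilon=\frac{(\sqrt d-1)b}2,\qquad q=\frac\epsilon\Delta\le\frac18,\qquad c=\frac b{1-q}\le\frac1{2\sqrt K}.$$

There are two states. The common state has probability $1-q$ and one action. The rare state has probability $q$ and actions $0,\dots,K$.

Rewards are Bernoulli with mean $f^0$. This mean is $1/2$ at the common state and at action $0$, and $1/2-\Delta$ at all other actions. For $i\in[K]$, the hypothesis $f^i$ equals $1/2+c$ at the common state, equals $1/2+\Delta$ at action $i$, and agrees with $f^0$ elsewhere. Then $\mu(\Delta)=0$, and each $\pi_{f^i}$ with $i\ge1$ loses $\epsilon$ per episode.

**Dimension.** The errors of $f^0$ vanish. For $i\ge1$,

$$\mathcal E_1(f^i,\pi_{f^j})=b+2\epsilon\,\mathbb I[i=j]\in\{b,\sqrt d\,b\}.$$

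A $(d+1)$st element in Definition 2.1 would need a squared error above $db^2$, which is impossible.

**Regret.** Consider an episode $k\ge2$. Let $n$ be the number of earlier visits to the common state, and let $S$ be the sum of $2r-1$ over those visits. Some action $i\in[K]$ has not yet been played, and for it

$$\Lambda_k(f^i)-\Lambda_k(f^0)=c(cn-S).$$

Since $cn\le\sqrt n/2$, the hypothesis $f^i$ dominates $f^0$ whenever $S>\sqrt n/2$.

Given $n\ge1$, the variable $S$ is a sum of $n$ independent uniform signs, so $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S>\sqrt n/2\mid n)\ge3/32$. Also, $\mathbb P(n\ge1)\ge1/2$. An undominated algorithm therefore has expected regret at least $3(K-1)\epsilon/64\gtrsim\sqrt{dK}$. ∎

## G Proof of Theorem 3.4

**Construction of the hard-instance family.** Let $n=\lfloor d/7\rfloor$ and $y=\sqrt{n/K}\le x\le\gamma$. Set

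$$q=\frac{(y/\gamma)^{3/2}}{100},\qquad\epsilon=q\gamma,\qquad M=\big\lceil4n\sqrt{\gamma/y}\,\big\rceil,\qquad c_i=\frac{i\epsilon}{n^{3/2}}\quad(i\in[M]).$$

Then $4\le M\le5n\sqrt{\gamma/y}\le5K$. Using $Ky^2=n$, we also have

$$c_M\le\frac1{20\sqrt K},\qquad\frac{Kq\gamma^2}M\le\frac1{400}.\tag{10}$$

The common state has probability $1-q$ and one action. The rare state has probability $q$ and action set $[M]$. In problem $i$, rewards are Bernoulli with mean $f^i$. This mean is $1/2+c_i+\gamma$ at action $i$ of the rare state, and $1/2+c_i$ everywhere else. All means lie in $[1/2,3/4]$.

Let $\mathcal F=\{f^1,\dots,f^M\}$. Every problem is realizable, with $\mu(\gamma)=0$ and $\mu(1)=q\le(x/\gamma)^{3/2}$.

**Verification of the dimension.** In problem $k$,

$$\mathcal E_1(f^i,\pi_{f^j})=c_i-c_k+\epsilon\big(\mathbb I[j=i]-\mathbb I[j=k]\big).$$

Take a sequence as in Definition 2.1, with $u_t=f^{i_t}$ and $g_t=f^{j_t}$. The indices $j_t$ must be distinct, and $i_t\ne k$.

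Consider $t\ge4n+3$, and put $c=|c_{i_t}-c_k|$. At least $t-3\ge4n$ earlier indices $j_s$ lie outside $\{i_t,k\}$, and each gives $u_t$ an error of magnitude $c$. Hence

$$|\mathcal E_1(f^{i_t},\pi_{f^{j_t}})|>2\sqrt n\,c.$$

This forces $j_t\in\{i_t,k\}$ and $c+\epsilon>2\sqrt n\,c$. The latter implies $c<\epsilon/\sqrt n$, that is, $|i_t-k|<n$. In both cases $|j_t-k|<n$, so there are at most $2n-1$ such $t$. The sequence therefore has length at most $6n+1\le d$.

**Change of measure.** Let $\mathbb P_i$ be the law of the interaction in problem $i$. Let $\mathbb P_0$ be its law when all rewards have mean $1/2$. Let $N_i$ count the plays of action $i$ at the rare state, so that $\sum_i\mathbb E_0N_i=Kq$.

For $0\le z\le1/4$, the Bernoulli divergence satisfies $\operatorname{kl}(1/2,1/2+z)\le3z^2$. The chain rule and (10) give

$$\frac1M\sum_i\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le6Kc_M^2+\frac{6Kq\gamma^2}M\le\frac18 .$$

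By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/4$.

**Averaging over the family.** Let $\rho_t(i)$ be the probability that the policy of episode $t$ assigns to action $i$ at the rare state. Since $\sum_i\rho_t(i)=1$,

$$\frac1M\sum_i\mathbb E_i[\rho_t(i)]\le\frac1M+\frac14\le\frac12 .$$

Episode $t$ has regret $\epsilon(1-\rho_t(i))$ in problem $i$. Some problem therefore has expected regret at least

$$\frac{K\epsilon}2=\frac{n^{3/4}K^{1/4}}{200\sqrt\gamma}.$$

Since $n\ge d/13$, the theorem follows. ∎
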